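# Optimal Sparse Neural Trees: Exact Minimax Rates and the Least Number of Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract** A sparse neural tree is a tanh network with two hidden layers whose connections are copied from a decision tree. For $s$-Hölder regression in dimension $p$, $s\le1$, Chakraborty stated the rate $(\log^6 n/n)^{s/(s+p)}$ for this model. We determine the approximation error of the network on *every* tree, up to logarithmic factors. It is a number $\varepsilon_T$ that can be read from the root-to-leaf paths. A penalized least squares estimator in the same network class has risk $O(n^{-2s/(2s+p)}+\varepsilon_T^2\,\mathrm{polylog}\,n)$ for every $s>0$ and every design, without knowing $s$, and both terms are necessary. Suitable trees therefore give the minimax rate with no logarithmic loss. For $p\ge2$, the least number of leaves that achieves this is $n^{(p-1)/(2s+p)}$, up to logarithms. The results cover anisotropic, additive and interaction models. We also give a condition under which CART supplies a suitable tree, and an example in which it does not.

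**Keywords** Decision trees · Neural trees · Approximation error · Adaptive estimation · Minimax rate

## 1 Introduction

A decision tree can be rewritten as a network with one neuron per split and one per leaf [20][5]. Smoothing the activations and retraining the weights gives a predictor whose architecture is chosen by the data. Biau, Scornet and Welbl [3] studied the consistency of forests of such networks. Chakraborty [7] studied a single network built on CART [4], called the near-optimal sparse neural tree (NSNT). Theorem 3 of [7] states the risk bound $O((\log^6n/n)^{s/(s+p)})$ for uniform design and smoothness $s\le1$. This is polynomially slower than the minimax rate $n^{-2s/(2s+p)}$ [23]. Its proof also uses approximation results for networks with unrestricted connections, which leaves open what the tree contributes.

Sharper results exist for neighbouring models. Optimal decision trees are minimax up to logarithms for anisotropic smoothness at most one [27]. Ensembles of soft trees [14] and constant-depth networks with smooth activations [15] reach higher smoothness, again up to logarithms. The two-hidden-layer tanh construction of [9] attains error $N^{-s}$ with order $N^p$ second-layer neurons. Logarithms were recently removed for a purpose-built activation [13], and for fully connected ReLU networks whose size is chosen from the smoothness [18]. None of these works treats connections dictated by a given tree.

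The aim of this work is to find the *rate of convergence of a neural tree as a function of its tree*. We keep the connections, activation and weight constraint of [7], and obtain:

1. upper and lower approximation bounds for every tree, matching up to logarithms (Theorem 2);
2. one estimator that attains the exact minimax rate on every sufficiently rich tree, adapting to smoothness of any order, anisotropy and additive structure (Theorem 3);
3. the optimal trade-off between risk and number of leaves (Corollary 1);
4. exact rates for CART under a condition on the regression function, or after constraining its first $p$ levels, and a counterexample to Theorem 3 of [7] when nothing is assumed about the tree (Corollary 2).

Several tools are borrowed. The penalty is a form of complexity regularization [2]. Coding smooth functions by differences goes back to [12], and higher-order differences are central to [18]. We use ridgelet representations [17][6], finite differences of the activation [16][9], and the reuse of second-layer neurons on different intervals [21]. We also use $\ell_1$ sparsification [24][8]; see [1][22] for other links between zonoids and networks.

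## 2 Formulation of the Model

We observe $n\ge3$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ has law $\mu$ and $|Y|\le L$. Put $m(x)=E[Y\mid X=x]$ and $\lambda=\log n$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. Unless stated otherwise, the constants $c,C>0$ depend only on $p$, $L$, and the quantities $c_1$ and $\mathcal H$ below.

### 2.1 Background: Regression Trees

A *tree* $T$ is a rooted binary tree with $2\le k\le n$ leaves. Each internal node $v$ carries a coordinate $i(v)$. There are at most $(4p)^k$ trees with $k$ leaves. Write $v\prec\ell$ if $v$ is an ancestor of the leaf $\ell$, and put
$$d_{\ell i}=\#\{v\prec\ell:i(v)=i\},\qquad W(T)=\sum_{\ell,i}d_{\ell i}.$$
A leaf *covers* a set $S$ of coordinates if $d_{\ell i}\ge1$ for all $i\in S$.

For a box $B$, let $\mu_n(B)$ and $\nu_n(B)$ be the sample means of $1_{X\in B}$ and $Y1_{X\in B}$. Let $\Phi_n=\nu_n^2/\mu_n$, with $0/0=0$. CART splits a cell $A$ by an axis-parallel cut into two occupied cells maximizing $\Phi_n(A_L)+\Phi_n(A_R)-\Phi_n(A)$. Until Section 5, the tree may depend on the sample in any way.

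### 2.2 Sparse Neural Trees and Their Resolution

The class $\mathcal F(T)$ of [3][7] consists of the functions
$$f(x)=b_{\rm out}+\sum_\ell w_\ell\tanh\Big(\beta_2\Big[b_\ell+\sum_{v\prec\ell}B_{v\ell}\tanh\big(\beta_1(a_vx_{i(v)}+a_v')\big)\Big]\Big)$$
with
$$\|B\|_\infty+\|b\|_\infty+\|w\|_1+|b_{\rm out}|\le c_1k.\tag{1}$$
Here $c_1,\beta_1>0$ are arbitrary. We take $\beta_2=n$, as Theorem 3 of [7] permits.

**Definition 1** A *component* is a nonempty set $S\subset\{1,\dots,p\}$ together with $s\in(0,\infty)^S$. Its index is $\alpha=\sum_{i\in S}1/s_i$. The class $H(S,s,R)$ consists of the functions of $(x_i)_{i\in S}$ whose sections in each variable $x_i$ have $s_i$-Hölder norm at most $R$. For integer $s_i$, the derivative of order $s_i-1$ is required to be Lipschitz. Given components $(S_q,s_q)$, $q\le Q$, with indices $\alpha_q$, put
$$\mathcal H=\Big\{m=\sum_{q\le Q}m_q:\ m_q\in H(S_q,s_q,R),\ \|m\|_\infty\le L\Big\},\qquad\bar\alpha=\max_q\alpha_q.$$

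The isotropic Hölder ball has $\bar\alpha=p/s$, and the additive model has $\bar\alpha=1/s$.

**Definition 2** For a component and $0<\varepsilon\le1$, let
$$K_T(\varepsilon)=\sum_{\ell\text{ covers }S}\ \max_{i\in S}\ \min\{d_{\ell i},\varepsilon^{-1/s_i}\},\qquad\rho(\varepsilon)=\varepsilon^\alpha K_T(\varepsilon).$$
Let $\varepsilon_T(S,s)$ be the least $\varepsilon$ with $\rho(\varepsilon)\ge1$, or $1$ if no leaf covers $S$. The *resolution* of $T$ is $\varepsilon_T=\max_q\varepsilon_T(S_q,s_q)$.

If $k_S\ge1$ leaves cover $S$, then $k_S\le K_T\le k^2$, so
$$k^{-2/\alpha}\le\varepsilon_T(S,s)\le k_S^{-1/\alpha}.\tag{2}$$

**Lemma 1** *Let $\varepsilon_0=\varepsilon_T(S,s)$. There is $\kappa=\kappa(s)>0$ such that $\rho(t\varepsilon_0)\ge t^\kappa/2$ for $1<t\le1/\varepsilon_0$, and $\rho(\varepsilon_0/t)\le t^{-\kappa}$ for $t\ge1$.*

*Proof* We may assume that some leaf covers $S$, so $\rho(\varepsilon_0)=1$. If $|S|\ge2$, take $\kappa=\alpha-\max_i1/s_i$. Then $\varepsilon^{-\kappa}\rho(\varepsilon)$ is nondecreasing, which gives both claims.

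If $S=\{i\}$, put $\Sigma=\sum_\ell d_{\ell i}$. Then $\varepsilon_0^{-\alpha}=\Sigma$ and $\rho(\varepsilon_0/t)=t^{-\alpha}$. A leaf branching off at the $j$th $i$-split of a path has $d_{\ell i}\ge j$. Hence $\max_\ell d_{\ell i}\le\sqrt{2\Sigma}$. Since $\Sigma\ge t^\alpha$,
$$\rho(t\varepsilon_0)\ge\Sigma/\max\{\Sigma t^{-\alpha},\sqrt{2\Sigma}\}\ge t^{\alpha/2}/2.$$
Take $\kappa=\alpha/2$. ∎

### 2.3 The Estimators

Our penalty measures the description length of the fitted function. Put $z(x)=(\tanh x_i)_i$. Let $F_N(t)=\sum_\omega(1-|\omega|/N)_+e^{\mathrm i\omega t}$ be the Fejér kernel, and let $\mathcal V_N=2F_{2N}-F_N$.

A *block* consists of a set $S$, positive integers $r,h,(N_i)_{i\in S}$, and an integer array $(\xi_j)$ indexed by $\prod_{i\in S}\{0,\dots,3N_i-1\}$. It defines the trigonometric polynomial
$$P(z)=\frac1h\sum_j\xi_j\prod_{i\in S}\frac1{3N_i}\mathcal V_{N_i}\Big(z_i-\frac{2\pi j_i}{3N_i}\Big),\tag{3}$$
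of degree less than $2N_i$ in $z_i$. The *residual* at $j$ is the $r$th backward difference of $\xi$ along the first axis with $j_i\ge r$. If there is no such axis, it is $\xi_j$. The residuals determine the array recursively.

A *code* $\mathsf c$ is a finite list of blocks. We write it as a string of integers: the number of blocks, followed for each block by a label for $S$, then $r,h,(N_i)$ and the residuals. Its length $|\mathsf c|$ is the sum of $1+2\log(1+|u|)$ over the entries $u$ of the string. These strings are prefix-free and $\sum_{u\in\mathbb Z}e^{-1}(1+|u|)^{-2}<1$. Therefore
$$\sum_{\mathsf c}e^{-|\mathsf c|}\le1.\tag{4}$$
Let $g_{\mathsf c}$ be the sum of the functions $P\circ z$ over the blocks, clipped to $[-2L,2L]$. Define
$$\operatorname{pen}(f)=\inf_{\mathsf c}\big\{9L\|f-g_{\mathsf c}\|_\infty+50L^2|\mathsf c|/n\big\}.$$

Let $J_n(f)=n^{-1}\sum_j(Y_j-f(X_j))^2$ and $\mathcal F^*(T)=\{f\in\mathcal F(T):\|f\|_\infty\le2L\}$. The *least squares neural tree* $m_n$ minimizes $J_n$ over $\mathcal F^*(T)$. The *penalized neural tree* $\hat m_n$ minimizes $J_n+\operatorname{pen}$ over the same class. In both cases we take a measurable minimizer up to $1/n$. Neither estimator uses $\mathcal H$ or $\mu$.

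## 3 Estimation and Approximation Errors

We use the following covering bound twice. For any real $x_1,\dots,x_M$ and $0<\eta<1$,
$$\{(\tanh(ax_j+a'))_{j\le M}:a,a'\in\mathbb R\}\ \text{ has a sup-norm $\eta$-net of size }\le C(M/\eta)^2.\tag{5}$$
Indeed, after rounding to multiples of $\eta$, the vector is constant on each face of an arrangement of $O(M/\eta)$ lines in the $(a,a')$-plane.

**Theorem 1 (Estimation error)** *For every data-dependent tree $T$,*
$$E\|\hat m_n-m\|^2\le E\inf_{f\in\mathcal F^*(T)}\big\{3\|f-m\|^2+6\operatorname{pen}(f)\big\}+2/n,\tag{6}$$
$$E\|m_n-m\|^2\le3E\inf_{f\in\mathcal F^*(T)}\|f-m\|^2+C\,E[W(T)]\,\lambda/n.\tag{7}$$

*Proof* Put $\Delta(f)=\|f-m\|^2$ and $Z_n(f)=J_n(f)-J_n(m)$. For $|g|\le2L$, the variable $Z=(Y-g(X))^2-(Y-m(X))^2$ satisfies $EZ=\Delta(g)$, $|Z|\le9L^2$ and $EZ^2\le25L^2\Delta(g)$. Let $t=1/(50L^2)$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives
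$$Ee^{tn(\Delta(g)/2-Z_n(g))}\le1,\qquad Ee^{tn(Z_n(g)-3\Delta(g)/2)}\le1.\tag{8}$$
By (4), (8) and Jensen's inequality, the variables
$$\Xi_1=\sup_{\mathsf c}\Big\{\tfrac12\Delta(g_{\mathsf c})-Z_n(g_{\mathsf c})-\frac{|\mathsf c|}{tn}\Big\},\qquad\Xi_2=\sup_{\mathsf c}\Big\{Z_n(g_{\mathsf c})-\tfrac32\Delta(g_{\mathsf c})-\frac{|\mathsf c|}{tn}\Big\}$$
have nonpositive means. On functions bounded by $2L$, both $\Delta$ and $Z_n$ are $6L$-Lipschitz in sup norm. Hence, simultaneously for all such $f$,
$$\tfrac12\Delta(f)\le Z_n(f)+\operatorname{pen}(f)+\Xi_1,\qquad Z_n(f)\le\tfrac32\Delta(f)+2\operatorname{pen}(f)+\Xi_2.$$
Apply the first inequality to $\hat m_n$, use its minimizing property, and apply the second to a competitor. This proves (6).

For (7) we use [11, Theorem 11.4]. It implies that, for a class $\mathcal G$ bounded by $2L$ and $u>0$,
$$P\Big\{\sup_{\mathcal G}(\Delta/2-Z_n)>u+1/n\Big\}\le14\sup_{x_1^n}\mathcal N_1(c/n,\mathcal G,x_1^n)\,e^{-cnu},$$
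where $\mathcal N_1$ is the empirical $L_1$ covering number. Cover the first-layer neurons by (5), and round the other $O(W(T))$ parameters to precision $n^{-C}$. This gives $\log\mathcal N_1\le CW(T)\lambda$ for $\mathcal G=\mathcal F^*(T)$. Summing over trees and integrating, we get
$$E\sup_T\sup_{f\in\mathcal F^*(T)}\{\Delta(f)/2-Z_n(f)-CW(T)\lambda/n\}\le C/n.$$
For each tree, fix a deterministic $f_T\in\mathcal F^*(T)$ minimizing $\Delta$ up to $1/n$. By (8) and Jensen's inequality,
$$E\sup_T\{Z_n(f_T)-3\Delta(f_T)/2-k\log(8p)/(tn)\}\le0.$$
Since $Z_n(m_n)\le Z_n(f_T)+1/n$ and $k\le W(T)$, (7) follows. ∎

**Theorem 2 (Approximation error)** *There is $a>0$, depending only on $p$ and the components, such that every tree satisfies*
$$c\lambda^{-a}\varepsilon_T\le\sup_{m\in\mathcal H}\inf_{f\in\mathcal F(T)}\|f-m\|_2\le\sup_{m\in\mathcal H}\inf_{f\in\mathcal F(T)}\|f-m\|_\infty\le C\lambda^a\varepsilon_T.$$

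Lemmas 2–4 give the upper bound. We first replace $m$ by trigonometric polynomials. We then cut the cube into $D$ slabs and approximate on all slabs with one common dictionary. A leaf with $D$ ancestors on one coordinate can store a separate coefficient for each slab. Lemma 5 gives the lower bound.

**Lemma 2** *Let $m\in H(S,s,R)$ and $0<\varepsilon\le1$. There is a block with $N_i=\lceil\varepsilon^{-1/s_i}\rceil$ and length at most $C\varepsilon^{-\alpha}$ such that $\sup_{\mathbb R^S}|P|\le C$ and $\|P\circ z-m\|_\infty\le C\varepsilon$.*

*Proof* In each variable in turn, compose with $\operatorname{artanh}$, extend by a higher-order reflection, multiply by a smooth cutoff, and periodize. Each operation is bounded in sup norm and in the Hölder norm of that variable. It also commutes with differences in the other variables. We obtain a $2\pi$-periodic $\tilde m$ with $\tilde m\circ z=m$, whose sections have $s_i$-Hölder norm at most $C$.

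Take $r=\lceil\max s_i\rceil$, $h=\lceil1/\varepsilon\rceil$ and $\xi_j=\lfloor h\tilde m((2\pi j_i/3N_i)_i)\rfloor$. The Fourier coefficients of $\mathcal V_N$ equal $1$ for $|\omega|\le N$ and vanish for $|\omega|\ge2N$. So the univariate sampling operator in (3) reproduces polynomials of degree $N$. Its norm is at most $3$, because $F_N$ and $F_{2N}$ are nonnegative with grid average $1$. Jackson's theorem [10], applied one variable at a time, gives
$$\|P-\tilde m\|_\infty\le C\sum_iN_i^{-s_i}+3^p/h\le C\varepsilon.$$

The $r$th grid differences of $\tilde m$ along each axis are $O(\varepsilon)$. Hence all residuals are $O(1)$, except for at most $r^p$ of size $O(h)$. The length is at most $C(\prod N_i+\log(2/\varepsilon))\le C\varepsilon^{-\alpha}$. ∎

Write $\phi=\tanh'$.

**Lemma 3** *Fix $A>0$. Let $d\le p$ and $1\le M_1,\dots,M_d\le n^4$. There are at most $C\lambda^{2p+1}\prod M_j$ triples $(\omega_l,\theta_l,b_l)$ satisfying*
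$$\omega_l\ge0,\quad\sum_l\omega_l\le C\lambda^p\prod M_j,\quad|\theta_{lj}|\le C\lambda M_j,\quad|b_l|\le C\lambda\max M_j,$$
*with the following property. Let $g(y)=\sum c_\nu e^{\mathrm i\nu\cdot y}$ be real, with at most $n^{4p}$ frequencies, all in $\prod[-M_j,M_j]$, and with $|g|\le1$ on $\mathbb R^d$. Then there are $u_l\in[-1,1]$ such that*
$$\Big|g(y)-\sum_l\omega_lu_l\phi(\theta_l\cdot y-b_l)\Big|\le n^{-A}\quad\text{on }[-2,2]^d.$$
*Here $C$ depends only on $A$ and $p$.*

*Proof* Let $r=\lceil C_A\lambda\rceil\ge2$. Call an error *negligible* if it is at most $(nr)^{C}2^{-r}$, with $C$ independent of $C_A$. For large $C_A$, the negligible errors below sum to at most $n^{-A}$.

*Localization.* Let $\zeta$ be $1_{[-3,3]}$ convolved $r$ times with the uniform density on $[-1/r,1/r]$. Then $1_{[-2,2]}\le\zeta\le1_{[-4,4]}$ and $|\hat\zeta(\tau)|\le6\min\{1,(r/|\tau|)^r\}$. Put
$$G(y)=g(y)\prod_j\zeta(y_j),\qquad\bar M_j=M_j+2r,\qquad\Theta=\prod_j[-\bar M_j,\bar M_j].$$
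Each $c_\nu$ is a mean value of $ge^{-\mathrm i\nu\cdot y}$, so $|c_\nu|\le1$. Hence $\int_{\Theta^c}|\hat G|$ is negligible.

*Integral representation.* The transform $\hat\phi(\tau)=\pi\tau/\sinh(\pi\tau/2)$ is positive. Fix a smooth probability density $\chi$ supported in $[1,2]$, and define
$$\psi(t)=(2\pi)^{-d}\int\frac{\chi(\tau)\tau^d\cos(\tau t)}{\hat\phi(\tau)}\,d\tau,\qquad\mathcal R(\theta,b)=\int G(y')\psi(\theta\cdot y'-b)\,dy'.$$
The function $\psi$ is Schwartz. Integrating first in $b$ and using the symmetry of $\Theta$ gives
$$\int_\Theta\int_{\mathbb R}\mathcal R(\theta,b)\phi(\theta\cdot y-b)\,db\,d\theta=\int\frac{\chi(\tau)}{(2\pi)^d}\int_{\tau\Theta}\hat G(\nu)e^{\mathrm i\nu\cdot y}\,d\nu\,d\tau.$$
Since $\tau\Theta\supset\Theta$, this differs negligibly from $G(y)$. Moreover,
$$|\mathcal R(\theta,b)|\le\mathcal E(\theta,b):=\int_{[-4,4]^d}|\psi(\theta\cdot y'-b)|\,dy',\qquad\int_\Theta\int_{\mathbb R}\mathcal E=8^d\|\psi\|_1|\Theta|.$$
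The envelope $\mathcal E$ does not depend on $g$.

For $y\in[-2,2]^d$, the range $|b|>2\sum\bar M_j+r$ contributes negligibly, because $\phi(t)\le4e^{-2|t|}$. Partition the remaining compact parameter set into finitely many sufficiently small pieces, with representatives $(\theta_l,b_l)$ and $\mathcal E$-masses $\pi_l$. Write $\phi_l(y)=\phi(\theta_l\cdot y-b_l)$. Then $\sum\pi_l\le C|\Theta|$, and every admissible $g$ is negligibly close on $[-2,2]^d$ to a sum $\sum\pi_lu_l\phi_l$ with $|u_l|\le1$.

*Sparsification.* As a function of $y_j$, $\phi_l$ is analytic and bounded by $2$ for $|\operatorname{Im}y_j|\le\pi/(4\bar M_j)$. By Bernstein's theorem on analytic functions [10], a polynomial of degree $Cr\bar M_j$ approximates this section on $[-2,2]$ within $C\bar M_j2^{-r}$. Apply de la Vallée Poussin means in each variable. We obtain a polynomial $Q_l$ negligibly close to $\phi_l$, in a fixed space $\Pi$ of dimension at most $C\lambda^{2p}\prod M_j$.

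We now use [8, Theorem 1.1], which builds on [24]. For finitely many vectors $v_l\in\mathbb R^J$, $J\ge2$, there are weights $\kappa_l\ge0$, at most $CJ\log J$ of them nonzero, such that
$$\sum_l|\langle v_l,x\rangle|\le\sum_l\kappa_l|\langle v_l,x\rangle|\le3\sum_l|\langle v_l,x\rangle|\quad\text{for all }x.$$
Apply this to $v_l=\pi_l(Q_l,1)\in\Pi\times\mathbb R$, and put $\omega_l=\kappa_l\pi_l$. The right inequality at $x=(0,1)$ gives $\sum\omega_l\le3\sum\pi_l$. The left inequality compares support functions and gives
$$\sum_l[-1,1]v_l\subset\sum_l[-1,1]\kappa_lv_l.$$
Thus $\sum\pi_lu_lQ_l=\sum\omega_lu_l'Q_l$ for some $|u_l'|\le1$. Replacing $Q_l$ by $\phi_l$ on both sides costs a negligible error. ∎

**Lemma 4** *For every $A>0$ there is $C_*\ge1$ with the following property. Suppose that $\rho(\varepsilon)\ge C_*\lambda^{2p+3}$ for every component. Let $m=\sum m_q\in\mathcal H$, and let $P_q$ be given by Lemma 2 for $m_q$ and $\varepsilon$. Then some $f\in\mathcal F(T)$ satisfies $\|f-\sum_qP_q\circ z\|_\infty\le n^{-A}$.*

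*Proof* Constants here may depend on $A$ but not on $C_*$.

*The first hidden layer.* List the dyadic rationals by denominator: $t_1,t_2,\ldots=\frac12,\frac14,\frac34,\frac18,\dots$. A node labelled $i$ with no ancestor labelled $i$ computes $z_i=\tanh x_i$. If it has $j\ge1$ such ancestors, it computes $\tanh(\gamma(x_i-\operatorname{artanh}t_j))$. The number $\gamma$ will be large; (1) does not restrict it.

Let $D$ be a power of two. A leaf with $d_{\ell i}\ge D$ can form any affine combination of $z_i$ and the functions
$$H_j=\tfrac12+\tfrac12\tanh\big(\gamma(x_i-\operatorname{artanh}(j/D))\big),\qquad0<j<D.$$

*Allocation of leaves.* Fix a component and put $V=\prod N_i\le2^p\varepsilon^{-\alpha}$. Give each covering leaf a type $(i,D)$. Here $i$ attains the maximum in Definition 2, and $D$ is the largest power of two not exceeding that maximum. There are at most $C\lambda$ types, so some type has at least $cC_*\lambda^{2p+2}V/D$ leaves.

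Choose such a set of leaves for each component. Process the sets in increasing order of size, and take from each a fraction $1/Q$, rounded down, of its leaves, avoiding those already taken. For large $C_*$, each component receives its own
$$k'\ge cC_*\lambda^{2p+2}V/D\tag{9}$$
leaves. They cover $S$ and satisfy $d_{\ell i}\ge D$, where $D\le N_i$. We may therefore treat a single polynomial $P$.

*Local approximations.* For $0\le j<D$, let $y^j(x)$ be $(z_{i'})_{i'\in S}$ with $z_i$ replaced by $Dz_i-j$. In these variables, $P$ has frequencies bounded by $M_i=2N_i/D$ and $M_{i'}=2N_{i'}$ for $i'\ne i$. Since $\varepsilon^{-\alpha}\le K_T(\varepsilon)\le n^2$, Lemma 3 applies, with any fixed exponent $A'$. After multiplying the $\omega_l$ by a constant, we get functions
$$G_j(y)=\sum_l\omega_lu_{lj}\phi(\theta_l\cdot y-b_l),\qquad|u_{lj}|\le\pi/8,$$
such that $|G_j(y^j)-P(z)|\le Cn^{-A'}$ whenever $Dz_i\in I_j:=(j-\frac12,j+\frac32)$. The triples do not depend on $j$. Their number is at most $C\lambda^{2p+1}V/D$, and $\sum\omega_l\le C\lambda^pV/D$.

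*Joining the slabs.* Put $H_0=1$, $H_D=0$ and $\Psi_j=H_j-H_{j+1}$. These functions are nonnegative and sum to one. As $\gamma\to\infty$, $\Psi_j\to0$ uniformly on $\{Dz_i\notin I_j\}$.

For $\iota\in\{0,1,2\}$, let $[j]_\iota$ be the member of $\{j-1,j,j+1\}$ congruent to $\iota$ modulo $3$. Define $\tilde y^\iota$ like $y^j$, but with the shift $j$ replaced by $\sum_{j'}[j']_\iota\Psi_{j'}$. If $j\equiv\iota$, then $\tilde y^\iota-y^j\to0$ uniformly on $\{Dz_i\in I_j\}$, since only the indices $|j'-j|\le1$ survive there.

Put $U_{l\iota}=\sum_{j\equiv\iota}u_{lj}\Psi_j$ and $t_{l\iota}=\theta_l\cdot\tilde y^\iota-b_l$. Each $G_j$ is bounded and uniformly continuous. So, for large $\gamma$, the function
$$\sum_{\iota,l}\omega_lU_{l\iota}\,\phi(t_{l\iota})=\sum_\iota\sum_{j\equiv\iota}\Psi_j\,G_j(\tilde y^\iota)\tag{10}$$
is within $Cn^{-A'}$ of $P\circ z$ on the whole cube. Both $U_{l\iota}$ and $t_{l\iota}$ are affine in the inputs of every allocated leaf, with all coefficients bounded by $C\lambda V$. Also $|U_{l\iota}|\le\pi/8$.

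*The second hidden layer.* Polynomials $q$ of degree at most $r$ satisfy Bernstein's inequality $|q'(0)|\le r\max_{[-1,1]}|q|$. By duality and Carathéodory's theorem, there are at most $r+2$ points $\tau_h\in[-1,1]$ and weights with $\sum|\eta_h|\le r$ such that $q'(0)=\sum\eta_hq(\tau_h)$ for all these polynomials.

We have $|\tanh|\le1$ on the strip $|\operatorname{Im}|\le\pi/4$. So for real $t$ and $|U|\le\pi/8$, the $j$th Taylor coefficient of $\tau\mapsto\tanh(t+\tau U)$ is at most $2^{-j}$ in modulus. It follows that
$$\Big|U\phi(t)-\sum_h\eta_h\tanh(t+\tau_hU)\Big|\le r2^{-r}.$$
Substitute this into (10) with $r=\lceil C\lambda\rceil$, using one leaf for each triple $(\iota,l,h)$. For large $A'$ and $C$, the total error is at most $n^{-A}/Q$. We use at most $C\lambda^{2p+2}V/D$ leaves, which (9) provides when $C_*$ is large. Unused leaves get zero weights, and $b_{\rm out}=0$.

*The weight constraint.* By (9), the output weights of the component have $\ell_1$ norm at most $3r\sum\omega_l\le Ck/C_*$. Since $\beta_2=n\ge D$, its second-layer weights and offsets are at most $C\lambda V/D\le Ck/C_*$. Thus (1) holds for large $C_*$. ∎

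**Lemma 5** *There is $c_0>0$ with the following property. Fix a component, $0<\varepsilon\le1$, and a family $\mathcal T$ of trees with*
$$\log|\mathcal T|+\max_{T\in\mathcal T}K_T(\varepsilon)\log(n/\varepsilon)\le c_0\varepsilon^{-\alpha}.$$
*Then some $m\in\mathcal H$ satisfies $\|f-m\|_2\ge c\varepsilon$ for all $f\in\bigcup_{T\in\mathcal T}\mathcal F(T)$.*

*Proof* Let $N_i=\lceil\varepsilon^{-1/s_i}\rceil$ and $V=\prod N_i$. Choose a smooth $\varphi:\mathbb R\to[0,1]$, supported in $(0,\frac12)$ and equal to $1$ on $[\frac18,\frac38]$. For signs $\sigma_j$ indexed by $j\in\prod_{i\in S}\{0,\dots,N_i-1\}$, put
$$m_\sigma(x)=\delta\sum_j\sigma_j\prod_{i\in S}\varphi(N_ix_i-j_i),\qquad\delta=c\varepsilon.\tag{11}$$
For small $c$, $m_\sigma\in\mathcal H$ and $|m_\sigma|\le L/2$.

Given $t\in[\frac18,\frac38]^S$ and values $x'$ of the coordinates outside $S$, define the mixed differences
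$$\mathcal D_jf=\sum_{\iota\in\{0,1\}^S}(-1)^{|\iota|}f\Big(\Big(\frac{j_i+t_i+\iota_i/2}{N_i}\Big)_{i\in S},\,x'\Big).$$
Then $\mathcal D_jm_\sigma=\delta\sigma_j$. A leaf that does not cover $S$ ignores some coordinate in $S$, so it contributes nothing to $\mathcal D_jf$.

We cover the set of all vectors $\mathcal Df$, as $f$, $t$ and $x'$ vary. On the grid, the argument of a covering leaf's tanh is a constant plus a sum of univariate functions $g_{\ell i}(x_i)$, $i\in S$, all bounded by $Cn^3$. There are two ways to specify $g_{\ell i}$ on the grid to precision $c\varepsilon/n$.

- List its $2N_i$ rounded values.
- List its $d_{\ell i}$ rounded weights, together with an element of the net (5) for each ancestor. The grid is an arithmetic progression, so one net serves for all $t$.

The better choice has log-cardinality at most $C\min\{d_{\ell i},N_i\}\log(n/\varepsilon)$. Round the constant and the output weight of each covering leaf as well. We obtain a sup-norm $\delta/4$-net for the vectors $\mathcal Df$ whose log-cardinality is at most
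$$\log|\mathcal T|+C\max_TK_T(\varepsilon)\log(n/\varepsilon)\le V/16,$$
provided $c_0$ is small.

By Cauchy–Schwarz and a change of variables, the average of $\sum_j(\mathcal D_jg)^2$ over $(t,x')$ is at most $8^pV\|g\|_2^2$. Suppose $\|f-m_\sigma\|_2\le8^{-p/2}\delta/4$. Then some $(t,x')$ gives $\sum_j(\mathcal D_jf-\delta\sigma_j)^2\le\delta^2V/16$. Hence some net point $v$ has $\sum_j(v_j-\delta\sigma_j)^2\le\delta^2V/4$, and $\sigma$ differs from the sign vector of $v$ in at most $V/4$ places.

By Hoeffding's inequality, each $v$ accounts for at most $2^Ve^{-V/8}$ sign vectors. The whole net accounts for fewer than $2^V$, so some $m_\sigma$ is not approximated. ∎

*Proof of Theorem 2* Let $\kappa$ be the least exponent given by Lemma 1 for the components, and put $a=(2p+3)/\kappa$.

For the upper bound, take $\varepsilon=C\lambda^a\varepsilon_T$ with $C$ large. If $\varepsilon>1$, use $f=0$. Otherwise Lemma 1 verifies the hypothesis of Lemma 4, which we apply with $A=\max\{1,2/\bar\alpha\}$. By (2), $n^{-A}\le\varepsilon_T$. Lemmas 2 and 4 then give error at most $C\varepsilon$.

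For the lower bound, take a component attaining $\varepsilon_T$, and put $\varepsilon=\varepsilon_T/t$ with $t=C'\lambda^a$. By Lemma 1 and (2),
$$\rho(\varepsilon)\log(n/\varepsilon)\le Ct^{-\kappa}(\lambda+\log t)\le c_0$$
for large $C'$. Apply Lemma 5 with $\mathcal T=\{T\}$. ∎

*Remark 1* Theorem 2 shows how the shape of a tree matters. Leaves that miss a relevant coordinate do not help in the worst case. Each other leaf contributes in proportion to its number of relevant splits, until that number exceeds the resolution needed along the axis. The positions of the cuts play no role.

## 4 Analysis of the Convergence Rate

**Theorem 3 (Rate of convergence)**

*(a) For every law of $(X,Y)$ with $|Y|\le L$ and $m\in\mathcal H$, and every data-dependent tree,*
$$E\|\hat m_n-m\|^2\le C\big(n^{-2/(2+\bar\alpha)}+\lambda^{2a}E\varepsilon_T^2\big).$$

*(b) Let $X$ be uniform and $T$ fixed. Every estimator $\tilde m$ with values in $\mathcal F(T)$ satisfies*
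$$\sup E\|\tilde m-m\|^2\ge c\big(n^{-2/(2+\bar\alpha)}+\lambda^{-2a}\varepsilon_T^2\big),$$
*where the supremum is over laws with $|Y|\le L$ and $m\in\mathcal H$. The first term is a lower bound for all estimators.*

*Proof* (a) For the realized tree, put $\varepsilon=\max\{n^{-1/(2+\bar\alpha)},C\lambda^a\varepsilon_T\}$. By (6), it suffices to find $f\in\mathcal F^*(T)$ with $\|f-m\|^2+\operatorname{pen}(f)\le C\varepsilon^2$.

If $\varepsilon$ exceeds a small constant, take $f=0$ and the empty code. Otherwise Lemmas 1, 2 and 4 give $f\in\mathcal F(T)$ with
$$\Big\|f-\sum_qP_q\circ z\Big\|_\infty\le1/n,\qquad\|f-m\|_\infty\le C\varepsilon\le L.$$
In particular $f\in\mathcal F^*(T)$. The blocks of the $P_q$ form a code with $|\mathsf c|\le C\varepsilon^{-\bar\alpha}$, and clipping preserves the bound $\|f-g_{\mathsf c}\|_\infty\le1/n$. Hence $\operatorname{pen}(f)\le C\varepsilon^{-\bar\alpha}/n\le C\varepsilon^2$.

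(b) The second term comes from Theorem 2. The first is classical. Use (11) for a component of index $\bar\alpha$, with $\varepsilon=n^{-1/(2+\bar\alpha)}$ and $Y\in\{-L,L\}$. Changing one sign changes $m_\sigma$ by at least $c\delta^2/V$ in squared norm. The two sample laws have Kullback–Leibler divergence at most $Cn\delta^2/V$, which is at most $1$ if the constant in (11) is small. Assouad's lemma [26, Chapter 2] gives risk at least $c\delta^2$. ∎

For each component put
$$\alpha'=\max_{i\in S}1/s_i,\qquad\alpha^\circ=\max\{\alpha-\alpha',\alpha/2\}.$$
Let $\alpha^*$ be the largest $\alpha^\circ$ among the components. The *cyclic comb* is the tree whose internal nodes form one path, labelled $1,\dots,p,1,\dots,p,\dots$.

**Corollary 1 (Number of leaves)** *Let $X$ be uniform and $2\le k\le n$. Let $\mathcal R_{n,k}$ be the minimax risk over $\mathcal H$ among estimators that output a neural tree with at most $k$ leaves, where the tree may depend on the data. Then*
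$$c\big(n^{-2/(2+\bar\alpha)}+(\lambda k)^{-2/\alpha^*}\big)\le\mathcal R_{n,k}\le C\big(n^{-2/(2+\bar\alpha)}+\lambda^{2a}k^{-2/\alpha^*}\big).$$
*The estimator $\hat m_n$ on the cyclic comb attains the upper bound for all classes $\mathcal H$ simultaneously.*

*Proof* Every component satisfies $\alpha^\circ+\min\{\alpha^\circ,\alpha'\}=\alpha$.

For $k\ge4p$, at least half the leaves of the comb have $d_{\ell i}\ge k/(4p)$ for all $i$. So $K_T(\varepsilon)\ge ck\min\{k,\varepsilon^{-\alpha'}\}$, which is at least $\varepsilon^{-\alpha}$ once $k\ge C\varepsilon^{-\alpha^\circ}$. Hence $\varepsilon_T\le Ck^{-1/\alpha^*}$, a bound that is trivial for bounded $k$. Apply Theorem 3(a).

Conversely, let $\mathcal T$ contain all trees with at most $k$ leaves. Then $\log|\mathcal T|\le Ck$ and $K_T(\varepsilon)\le k\min\{k,\varepsilon^{-\alpha'}\}$. Take a component with $\alpha^\circ=\alpha^*$, and put $\varepsilon=(tk)^{-1/\alpha^*}$ with $t=C'\lambda$. The left side of the hypothesis of Lemma 5 is at most $C\varepsilon^{-\alpha}(\lambda+\log t)/t$. So the lemma applies for large $C'$. Combine it with the first term in Theorem 3(b). ∎

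*Remark 2* Up to logarithms, $n^{\alpha^*/(2+\bar\alpha)}$ leaves are therefore necessary and sufficient for the exact minimax rate.

| Class | Exact rate | Least number of leaves, up to logarithms |
|---|---|---|
| $s$-Hölder, $p\ge2$ | $n^{-2s/(2s+p)}$ | $n^{(p-1)/(2s+p)}$ |
| Interactions of order $d\ge2$ | $n^{-2s/(2s+d)}$ | $n^{(d-1)/(2s+d)}$ |
| Additive, or $p=1$ | $n^{-2s/(2s+1)}$ | $n^{1/(4s+2)}$ |

For Lipschitz functions of two variables, [7] states risk about $n^{-1/3}$ with about $n^{1/3}$ leaves. Here the risk is $O(n^{-1/2})$ with about $n^{1/4}$ leaves.

*Remark 3* The optimal exponents do not require the penalty. In the isotropic case with $p\ge2$, attach a balanced tree with $N^{p-1}$ leaves to the end of a cyclic comb with $pN$ splits. Then $k\le CN^{p-1}$, $W(T)\le CN^p$ and $\varepsilon_T\le N^{-s}$. With $N=\lceil n^{1/(2s+p)}\rceil$, (7) and Theorem 2 show that plain least squares has risk $n^{-2s/(2s+p)}$ up to logarithms.

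## 5 Performance Comparison of Tree-growing Rules

We now apply Theorem 3 to greedy trees. For a possibly degenerate box $A=\prod[a_i,b_i]$, put $m_A(u)=m((a_i+(b_i-a_i)u_i)_i)$ for $u\in[0,1]^p$. Consider the following condition.

**(M)** For every such box, if all $p$ univariate marginal averages of $m_A$ are constant, then $m_A$ is constant.

This is the condition of [3] and [7, Definition 1], written with averages so that it includes degenerate boxes. It holds for continuous functions that are additive, monotone in each coordinate, or products of positive univariate functions. Call a tree *deep* if cells are split until each holds at most $r_n$ observations, for a given sequence $1\le r_n=n^{o(1)}$.

**Corollary 2**

*(a) Let $X$ have atomless marginals. Grow a deep CART in which splits at depth $j-1$ must use coordinate $j$, for $j\le p$. Then $E\|\hat m_n-m\|^2=O(n^{-2/(2+\bar\alpha)})$, uniformly over $m\in\mathcal H$.*

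*(b) Let $X$ be uniform, and let $m\in\mathcal H$ be nonconstant and satisfy (M). Then the same rate holds for deep unmodified CART, with a constant depending on $m$.*

*(c) Let $X$ be uniform on $[0,1]^7$, and let $m(x)=x_1+\dots+x_5+(x_6-\frac12)(x_7-\frac12)$. Grow unmodified CART level by level to $k\le\sqrt n$ leaves. With probability tending to one, every $f\in\mathcal F(T)$ has $\|f-m\|^2\ge1/144$.*

*Proof* (a) At least $n/r_n-2^p$ leaves cover all coordinates. By (2), $\lambda^a\varepsilon_T\le n^{-1/\bar\alpha+o(1)}=o(n^{-1/(2+\bar\alpha)})$. Apply Theorem 3(a).

For (b) and (c), let $\nu$ and $\Phi$ be the population versions of $\nu_n$ and $\Phi_n$. Define the *gain* of a cut as $(\Phi(A_L)+\Phi(A_R)-\Phi(A))/|A|$, and let $\Gamma(A)$ be its supremum over cuts. A cut at relative position $u$ has gain $u(1-u)$ times the squared difference of the two means of $m$.

Apply Bernstein's inequality to $1_B$ and $(Y+L)1_B$ for boxes with corners on the $1/n$-grid, and bracket the other boxes between these. With probability at least $1-1/n$, all boxes satisfy
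$$|\mu_n(B)-|B||+|\nu_n(B)-\nu(B)|\le C\big(\sqrt{|B|\lambda/n}+\lambda/n\big).$$
The map $(u,v)\mapsto v^2/u$ is Lipschitz on the cone $|v|\le Lu$. So on this event, the CART cut of any cell with $|A|\ge\lambda/n$ has
$$\text{gain}\ \ge\ \Gamma(A)-C\sqrt{\lambda/(n|A|)}.\tag{12}$$
We work on this event, with $n$ large.

(b) The comparison with population splits follows the approach of [19]. Let $m=m_\emptyset+\sum_{S\ne\emptyset}m_S$ be the Hoeffding decomposition, in which $m_S$ depends only on the coordinates in $S$ and integrates to zero in each of them. Decompose each $m_q$ in the same way. This places $m$ in a class $\mathcal H'$ with $\bar\alpha'\le\bar\alpha$ whose components use only sets with $m_S\ne0$. Let $4\eta$ be the least nonzero value of $\|m_S\|^2$ over $S\ne\emptyset$.

Both $\Gamma(A)$ and $\operatorname{Var}(m_A)$ extend continuously to the compact set of possibly degenerate boxes. Moreover, $\Gamma(A)=0$ exactly when all marginal averages of $m_A$ are constant. By (M), there is $\gamma>0$ such that $\operatorname{Var}(m_A)\ge\eta$ implies $\Gamma(A)\ge2\gamma$.

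Follow CART from the root, stopping at cells of depth $J$, of volume below $v$, or of variance below $\eta$. Here $J$ and $v$ are constants chosen below. Every cell passed through contains at least $vn/2>r_n$ observations, so it is split, with gain at least $\gamma$ by (12). The volume-weighted gains telescope to at most $L^2$. Hence the stopped cells of depth $J$ have total volume at most $L^2/(J\gamma)$.

Let $t$ equal the cell mean of $m$ on stopped cells with volume at least $v$ and variance below $\eta$, and let $t=0$ elsewhere. Choosing $J$ large and then $v$ small, we get
$$\|m-t\|^2\le\eta+L^2\big(L^2/(J\gamma)+2^Jv\big)\le3\eta.$$

Let $m_S\ne0$, $S\neq\emptyset$. If the path to every stopped cell of volume at least $v$ omitted a coordinate of $S$, then $t$ would be orthogonal to $m_S$. This would force $\|m-t\|^2\ge\|m_S\|^2\ge4\eta$, a contradiction. So some such cell has a path using all of $S$, and at least $vn/(2r_n)$ leaves below it cover $S$.

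Conclude as in (a), applying Theorem 3 to $\mathcal H'$. The exceptional event contributes only $\mathrm{polylog}(n)/n$.

(c) Consider a cell $A=A'\times[0,1]^2$. Cuts on coordinates $6$ and $7$ have zero gain. A cut at relative position $u$ on one of the first five sides, of length $h$, has gain $u(1-u)h^2/4$. Thus $\Gamma(A)\ge|A|^{2/5}/16$.

If $|A|\ge n^{-0.55}$, the error in (12) is at most $C\sqrt{\lambda n^{-0.01}}\,\Gamma(A)=o(\Gamma(A))$. So the cut uses one of the first five coordinates and has $u\in[0.47,0.53]$.

All split cells have depth at most $\frac12\log_2n$, and $0.47^{\frac12\log_2n}\ge n^{-0.55}$. By induction, no split uses $x_6$ or $x_7$. Every $f\in\mathcal F(T)$ then ignores these variables, so $\|f-m\|^2\ge\|(x_6-\frac12)(x_7-\frac12)\|^2=1/144$. ∎

*Remark 4* The number of leaves chosen in the proof of Theorem 3 of [7] is eventually below $\sqrt n$. By part (c), that theorem cannot hold for level-by-level CART without a further assumption. The difficulty of interactions for greedy splitting is well known; see [25]. Part (c) shows that retraining the sparse network does not remove it.

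## 6 Conclusions and Discussion

The resolution $\varepsilon_T$ determines the worst-case accuracy of a sparse neural tree up to logarithms, and it can be computed from the tree before the network is trained. Once it is small enough, the penalized estimator attains the exact minimax rate for every order of smoothness. Unbalanced trees reach this point with polynomially fewer leaves than balanced ones.

Three questions remain open. The logarithmic factors multiplying $\varepsilon_T$ in our upper and lower bounds do not match. Our estimators are global minimizers, as in the theory of [3][7], and we prove no guarantee for backpropagation. Finally, we do not know whether deep unmodified CART gives the minimax rate without condition (M).
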